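# Round Lower Bounds for Set Cover in Leader-Based MPC and the Broadcast Congested Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

With near-linear memory per machine, maximal independent set and approximate matching take $O(\log\log N)$ rounds in the Massively Parallel Computation (MPC) model. The known algorithms for Set Cover take nearly $\log N$ rounds, where $N$ is the total number of sets and elements. We prove unconditionally that this gap is inherent for *leader-based* algorithms. In such an algorithm, every set and every element is hosted by a machine that knows all of its incidences, and machines communicate only through a leader that receives $N\operatorname{polylog}N$ bits per round.

Any polylogarithmic approximation in this model needs $\Omega(\log N/\log\log N)$ rounds, and this many rounds suffice for a logarithmic one. The same lower bound holds for minimum dominating set in the broadcast congested clique with polylogarithmic bandwidth. If the algorithm may also process the subgraphs induced by random vertex partitions, as in round compression, it still needs $\Omega(\sqrt{\log N/\log\log N})$ rounds. These bounds do not cover unrestricted MPC algorithms. They rest on a new lower bound for pointer chasing among players with overlapping inputs.

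**Keywords:** Set Cover, Massively Parallel Computation, Broadcast Congested Clique, Lower Bounds

## 1 Introduction

We prove round lower bounds for SetCover in a restricted form of the Massively Parallel Computation (MPC) model. An instance has $n$ elements and $m$ sets, and OPT is the least number of sets whose union contains every element. We write $N=m+n$. In MPC, the input is spread over machines that compute and communicate in synchronous rounds. Our concern is the linear-memory regime, where a machine holds about $N$ words.

In this regime, Ji, Pai, Pemmaraju, and Sobel [15] compute an $O(\log n)$-approximation in $O(\log N\log\log N)$ rounds. Dhulipala, Dinitz, Łącki, and Mitrović [11] do so in $O(\log N)$ rounds. For maximal independent set (MIS) and approximate matching, $O(\log\log N)$ rounds are enough [13]. Motivated by the speedups for MIS, Ji et al. asked whether SetCover can be approximated in $o(\log N)$ rounds.

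A lower bound for all MPC algorithms is out of reach. With polynomially many machines, any superconstant bound for a problem in $\mathsf P$ would separate $\mathsf{NC}^1$ from $\mathsf P$ [18]. However, up to polylogarithmic factors in memory, the algorithms of [13, 15] can be carried out with two operations:

1. Gather a near-linear amount of information from the nodes at one machine.
2. Split the nodes at random and process each induced subgraph separately. This is the *round compression* of Czumaj et al. [9].

We show that no combination of these operations approximates SetCover in $\operatorname{poly}(\log\log N)$ rounds.

The main difficulty is that the input is *node-centric*, as in [15]: each incidence is known both to the host of the set and to the host of the element. Assadi and Sundaresan [4] recently settled the pass complexity of streaming SetCover, but in their model each incidence appears only with its set. The second copy gives real power. For example, one pass over the elements' lists yields a polylogarithmic approximation in near-linear space, by the online algorithm of [1].

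**Theorem (Informal Main Result).** *Consider algorithms for node-centric SetCover in which all communication goes through a leader that receives $N\operatorname{polylog}N$ bits per round. Approximating OPT within any polylogarithmic factor, with probability $2/3$, requires*

- *$\Omega(\log N/\log\log N)$ rounds, and*
- *$\Omega(\sqrt{\log N/\log\log N})$ rounds if random vertex partitions are also allowed.*

*The first bound also holds for minimum dominating set in the broadcast congested clique with polylogarithmic bandwidth.*

### 1.1 SetCover in the Leader-Based MPC Model

We view an instance as its bipartite incidence graph on $N$ nodes. Each node is hosted by a machine that knows its incident edges. The placement of nodes is worst-case, and our bounds already hold when every node has its own machine. One further machine, the *leader*, has no input. Hosts and leader have unlimited memory and computing power, and all machines share public coins.

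Before each round, the leader broadcasts everything it has received so far, at no cost. It then chooses one of two kinds of round.

**Gather round:** The hosts simultaneously send messages to the leader.

**Partition round:** The leader announces a power of two $M$ and a set $P$ of node pairs, such as the pairs of nodes that are still active. Each node gets a fresh random bit string from the public coins. The first $\log M$ bits assign the node to one of $M$ new *helper* machines. A helper receives the list of edges in $P$ that have both ends assigned to it, and this list must fit in $W$ bits. The helpers simultaneously send messages to the leader and are then discarded.

In either kind of round the leader receives at most $W$ bits, including the senders' names. This budget may be divided among the senders in any way. We write $W=\kappa N$ with $\kappa\ge1$. A run that exceeds a size limit counts as a failure.

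An algorithm *$\alpha$-approximates* OPT if, on every instance, the leader outputs a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $2/3$. The model is defined in the same way for minimum dominating set on an $N$-node graph.

In the *broadcast congested clique* with bandwidth $b$ [12], every node broadcasts $b$ bits per round. This is a special case with only gather rounds and $\kappa=O(b+\log N)$.

## 2 Technical Contributions

Our hard instances encode pointer chasing through $J$ tables, with each pointer stored as a Reed–Solomon codeword of length $q$. The sets are divided into $J$ layers, and the hosts of layer $j$ see table $j$. The elements are divided into $q$ classes, and the hosts of class $z$ see the $z$-th symbol of every pointer in every table. The end of the chase determines whether OPT is small or large.

### 2.1 Pointer Chasing with Overlapping Inputs

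The classical analysis of pointer chasing [17] uses the fact that the players' inputs remain independent given the transcript. Here a single message can depend on all the tables. Players can also use their common entries as one-time pads, so a transcript can appear uninformative and yet be one round away from revealing the answer.

Nor can we merge the hosts into a few players. If $k$ players host all the nodes, each can cover its own elements optimally, which gives a $k$-approximation at once. A proof must therefore keep more than $\alpha$ players apart, although their inputs overlap heavily.

### 2.2 Erasures and Growing Tables

Our first idea is to store a small fraction of the pointers with some symbols erased. In the analysis we can then erase the pointer on the true path one symbol at a time, passing only through reasonably likely inputs. Each step is visible to just two players. It can affect the distribution of the transcript substantially only if those two players could locate the pointer one round earlier. This gives a recurrence over the rounds that does not require independent inputs.

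The recurrence loses a factor of $\operatorname{poly}(q)$ in every round, which is too much for a nearly logarithmic bound. Our second idea pays for this loss. Each step of the chase appends a label to the address, so the tables grow geometrically. Players who have lost track of the path for $k$ steps then face exponentially many candidate cells in $k$. A telescoping sum multiplies this gain by the error from the previous round, and a constant number of layers per round absorbs the loss.

The final error is exponentially small in $J$. This lets us handle partition rounds by summing over the ways in which the true path can be placed among groups of helpers.

### 2.3 Main Results

Suppose an algorithm $\alpha$-approximates OPT in $r$ rounds, at most $\rho$ of which are partition rounds. We prove that

$$r\cdot\big(\log(\alpha\kappa\log N)+\rho\log(2r)\big)=\Omega(\log N)$$

(see Theorem 5.3). In the other direction, standard sampling gives an $(r+2)$-approximation in $r\le\log N$ gather rounds with $W=O(mn^{1/r}\log^4N)$, using unlimited computation at the leader (see Theorem 5.5). Thus, for gather rounds and sufficiently large polylogarithmic $\alpha$ and $\kappa$, the round complexity is $\Theta(\log N/\log\log N)$.

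## 3 Related Work

The closest results concern streams in which sets arrive one at a time. Har-Peled, Indyk, Mahabadi, and Vakilian [14], improving on [10], gave an algorithm with $O(1/\delta)$ passes and space about $mn^{\delta}$. Chakrabarti and Wirth [8] proved that a logarithmic approximation needs $\Omega(\log n/\log\log n)$ passes in space near-linear in $n$. Assadi [2] determined the space needed for small approximation ratios. Assadi and Sundaresan [4] proved that a polylogarithmic approximation in $p$ passes needs space $mn^{1/p}$, up to polylogarithmic factors.

Encoding pointer chasing in SetCover through low-degree polynomials goes back to [8], and we claim no novelty for that idea. Our contribution is the lower bound when both ends of every edge see it.

For node-centric inputs and simultaneous messages of polylogarithmic size, Assadi, Kol, and Zhang [3] proved an $\Omega(\log\log N)$ round lower bound for MIS and approximate matching. We know of no earlier superconstant bound in this model for approximating SetCover or dominating set within a logarithmic factor. Bachrach et al. [5] discuss the limits of two-party reductions for distributed approximation. Locality lower bounds such as [16] do not apply, because the leader communicates with all nodes.

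Our treatment of partition rounds is in the spirit of the decomposition of read-$k$ branching programs into rectangles [7]. The algorithm in Section 5.1 adapts the set and element sampling of [6, 10, 14], and we include it only to show tightness.

## 4 A Lower Bound for Pointer Chasing with Overlapping Inputs

Fix $r\ge1$ and put $J=8r$. Let $q$ be a prime and $N$ an integer such that

$$q\ge100J\qquad\text{and}\qquad q^{30J}\le N. \tag{1}$$

Put $L=4q^{10}$ and $\lambda=q^{-5}$. Let $d$ be the largest integer with $q^{d+1}\le N$, and let $V$ be the set of polynomials over $\mathbb F_q$ of degree less than $d$. Then $N/q^2<|V|\le N/q$. We call members of $V$ *rows*, members of $[L]$ *labels*, and members of $\mathbb F_q=\{0,\dots,q-1\}$ *positions*.

**The input.** There are $J$ layers. Layer $j$ has a *cell* for each *address* $(v,\ell_1,\dots,\ell_{j-1})\in V\times[L]^{j-1}$, and this cell belongs to row $v$. Each cell holds a target and a window, all chosen independently.

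- The *target* $w=(v',\ell)$ is uniform in $V\times[L]$. Its *fragment* at position $z$ is $(v'(z),\ell)$.
- The *window* is an interval of positions. With probability $1-1/q$ it is the full interval. Otherwise it is uniform among the remaining $q(q+1)/2$ intervals, including the empty one. Thus every interval $I$ has probability $\pi(I)\ge q^{-3}$.

At position $z$, a cell *displays* its target's fragment if $z$ lies in its window, and a blank otherwise. A target *agrees* with a displayed fragment if it has that fragment at that position. Every target agrees with a blank.

For $a=(v,\ell_1,\dots,\ell_{j-1})$ and $w=(v',\ell)$, let $a\circ w=(v',\ell_1,\dots,\ell_{j-1},\ell)$. The *true path* starts at $a_1$, the address of the zero polynomial in layer 1. We let $w_j$ be the target of cell $a_j$, put $a_{j+1}=a_j\circ w_j$, and write $v_j$ for the row of $a_j$. The *answer* is the parity of the label in $w_J$.

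**The players.** Fix subsets $V_1,\dots,V_J\subseteq V$. In layer $j$, the rows in $V_j$ are *private* and the others are *public*. Public rows are needed only for partition rounds, so the reader may first take $V_j=V$.

Every player sees the displays of all public rows. In addition:

- Player $R_j$, for $j\in[J]$, sees all displays in layer $j$.
- Player $C_z$, for $z\in\mathbb F_q$, sees what every cell of every layer displays at position $z$.

In each of $r$ rounds, all players simultaneously write $qN$ bits each on a blackboard. Fix a deterministic protocol, and let $\tau_t$ be the blackboard after $t$ rounds. The output is a function of $\tau_r$.

Let $\chi_j$ be the indicator that $v_i\in V_i$ for all $i\le j$, with $\chi_0=1$. Both $a_j$ and $\chi_j$ are determined by the layers before $j$.

**The measure of progress.** Let $F$ be a set of at most one position. The *context* $\Gamma_{j,F}$ consists of

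- all cells outside layer $j$,
- the displays of the public rows of layer $j$, and
- what the cells of layer $j$ display at $F$.

For a $[0,1]$-valued function $f(\Gamma_{j,F},\tau_t,w)$, let $\bar f(\Gamma_{j,F},\tau_t)$ be its average over the targets $w$ that agree with what $a_j$ displays at $F$. Define

$$\epsilon(j,t)=\sup_{F,f}\Big|\,\mathbb E\big[\chi_j\big(f(\Gamma_{j,F},\tau_t,w_j)-\bar f(\Gamma_{j,F},\tau_t)\big)\big]\Big|.$$

This measures what $t$ rounds reveal about $w_j$ beyond the context. We have $\epsilon(j,0)=0$ for $j\ge1$. By convention, $\epsilon(0,t)=1$.

A *$(j,z,t)$-weight* is a random function $\beta$ from the addresses of layer $j$ to $[0,1]$ with two properties:

- **(W1)** $\sum_a\beta(a)^2\le q^2N$ always holds.
- **(W2)** $\beta$ is determined by the cells of layer $j$, the view of $C_z$, and $\tau_{t-1}$.

Our first lemma is the erasure argument. It shows that $t$ rounds reveal $w_j$ only if some weight, computed after $t-1$ rounds, is large at $a_j$.

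**Lemma 4.1.** *For $1\le j\le J$ and $1\le t\le r$,*

$$\epsilon(j,t)\le2q^4\Big(\frac1{2N}+\sup_{z,\beta}\ \mathbb E[\chi_j\,\beta(a_j)]\Big),$$

*where $\beta$ ranges over $(j,z,t)$-weights.*

*Proof.* Fix $F$ and $f$, and put

$$\Delta=\chi_j\big(f(\Gamma_{j,F},\tau_t,w_j)-\bar f(\Gamma_{j,F},\tau_t)\big).$$

Let $e(I)$ be the expectation of $\Delta$ given that cell $a_j$ has window $I$. The address $a_j$ is independent of layer $j$, so $\mathbb E\Delta=\sum_I\pi(I)e(I)$.

First suppose $I\subseteq F$. Condition on this window, on all cells other than $a_j$, and on the display of $a_j$. These determine $\Gamma_{j,F}$, $\tau_t$, and $\chi_j$, while $w_j$ remains uniform among the targets that agree with the display at $F$. Hence $e(I)=0$.

Any interval $I$ can be shrunk to $I\cap F$ in at most $q$ steps, each deleting an endpoint outside $F$. It therefore suffices to consider one step, from $I$ to $I'=I\setminus\{z\}$ with $z\notin F$, and to find a $(j,z,t)$-weight $\beta$ such that

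$$|e(I)-e(I')|\le2q^3\Big(\frac1{2N}+\mathbb E[\chi_j\beta(a_j)]\Big). \tag{2}$$

Let $A$ be the set of addresses in private rows of layer $j$ whose window is $I$ or $I'$. For $a\in A$, let $x_a=1$ if the window is $I$, and $x_a=0$ otherwise. Let $\Omega$ consist of $A$ and the whole input except for the bits $x=(x_a)_{a\in A}$. Given $\Omega$, these bits are independent, each with mean

$$p=\frac{\pi(I)}{\pi(I)+\pi(I')}.$$

Call their joint distribution $\mu$, and put $p_a=\Pr[x_a=1\mid\Omega,\tau_t]$.

The bits $x$ affect displays only at position $z$, and only in private rows of layer $j$. Since $z\notin F$, both $\Delta$ and $a_j$ are functions of $(\Omega,\tau_t)$. Also, $\Delta=0$ unless the row of $a_j$ is private. Therefore

$$e(I)=\frac{\mathbb E[\Delta\,\mathbf 1_{a_j\in A}\,p_{a_j}]}{\pi(I)},\qquad e(I')=\frac{\mathbb E[\Delta\,\mathbf 1_{a_j\in A}\,(1-p_{a_j})]}{\pi(I')}.$$

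We have $p/\pi(I)=(1-p)/\pi(I')$, and both windows have probability at least $q^{-3}$. Subtracting gives

$$|e(I)-e(I')|\le2q^3\,\mathbb E\big[\chi_j\,\mathbf 1_{a_j\in A}\,|p_{a_j}-p|\big]. \tag{3}$$

We next identify the information that determines the $p_a$. Given $\Omega$, only the views of $R_j$ and $C_z$ depend on $x$. Let $\mathcal X$ be the set of $x'\in\{0,1\}^A$ with the following property: for every $u\le t$, when shown the blackboard $\tau_{u-1}$, these two players write the same messages on $x'$ as on $x$.

By induction on the rounds, $\mathcal X$ is exactly the set of $x'$ that produce $\tau_t$. So $p_a$ is the mean of coordinate $a$ under $\mu(\cdot\mid\mathcal X)$. Moreover, the definition of $\mathcal X$ uses only the cells of layer $j$, the view of $C_z$, and $\tau_{t-1}$. The other players' messages in round $t$ play no part in it, because messages are simultaneous.

Define $\beta(a)=|p_a-p|$ if $a\in A$ and $\mu(\mathcal X)\ge2^{-3qNt}$, and $\beta(a)=0$ otherwise. This satisfies (W2).

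For (W1), recall that relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. Together with Pinsker's inequality, this gives

$$2\sum_{a\in A}(p_a-p)^2\le D_{\mathrm{KL}}\big(\mu(\cdot\mid\mathcal X)\,\|\,\mu\big)=\ln\frac1{\mu(\mathcal X)}.$$

Hence $\sum_a\beta(a)^2\le2qNt\le q^2N$.

Finally, given $\Omega$, the transcript is determined by the $2qNt$ bits that $R_j$ and $C_z$ write. The possible sets $\mathcal X$ thus partition $\{0,1\}^A$ into at most $2^{2qNt}$ parts. It follows that

$$\Pr[\mu(\mathcal X)<2^{-3qNt}]\le2^{-qNt}\le\frac1{2N}.$$

Combining this with (3) proves (2). □

To bound $\mathbb E[\chi_j\beta(a_j)]$, we compare the true path with a guess that $C_z$ can make alone. From an address $a$, the *$z$-walk* moves to $a\circ w$, where $w$ is uniform among the targets that agree with what $a$ displays at $z$. The next lemma shows that this walk spreads out geometrically from every starting address.

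**Lemma 4.2.** *For each position $z$ there is an event $\mathcal B_z$, determined by the view of $C_z$ and of probability at least $1-1/(2N)$, on which the following holds. From any starting address, the probability that the $z$-walk is at a given address after $k\ge1$ steps is at most $(q^3/N)\,\lambda^{2(k-1)}$.*

*Proof.* A *fiber* is a set $\{v\in V:v(z)=b\}$ with $b\in\mathbb F_q$. Each fiber has $|V|/q$ rows.

Fix a layer $i$, labels $\ell_1,\dots,\ell_{i-1}$, a fiber, and a label $\ell$. Count the rows $v$ in the fiber for which the cell $(v,\ell_1,\dots,\ell_{i-1})$ displays at $z$ a fragment with label $\ell$. This count is a sum of independent indicators with mean at most $\nu=|V|/(qL)$, and $\nu\ge\sqrt N$ by (1). By a Chernoff bound, it exceeds $2\nu$ with probability at most $e^{-\sqrt N/3}$.

There are at most $JqL^J\le N$ such counts. Let $\mathcal B_z$ be the event that none exceeds $2\nu$. It fails with probability at most $Ne^{-\sqrt N/3}\le1/(2N)$.

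Now fix an input in $\mathcal B_z$. Given the current address and the next label, the next row is uniform either on a fiber or on $V$. So after at least one step, given the labels chosen so far, the distribution of the row is a mixture of uniform distributions on fibers.

In each later step, a given label is then chosen with conditional probability at most $2/L+1/L\le\lambda^2$. The two terms account for displayed fragments and for blanks. Given all $k$ labels, each final row has probability at most $q/|V|\le q^3/N$. Multiplying these bounds proves the lemma. □

We now replace the steps of the true path by steps of the walk, one layer at a time.

**Lemma 4.3.** *Every $(j,z,t)$-weight $\beta$ satisfies*

$$\mathbb E[\chi_j\beta(a_j)]\le\frac1{2N}+\sum_{i=0}^{j-1}\epsilon(i,t-1)\,\lambda^{j-i-3}.$$

*Proof.* Replace $\beta$ by zero outside $\mathcal B_z$. The result is still a $(j,z,t)$-weight, and the left side decreases by at most $1/(2N)$.

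For an address $a$ of layer $i\le j$, let $g_i(a)$ be the expected value of $\beta$ at the address where the $z$-walk from $a$ reaches layer $j$. The expectation is over the walk only, and $g_j=\beta$. For $i<j$, the Cauchy–Schwarz inequality, (W1), and Lemma 4.2 give

$$0\le g_i(a)\le\sqrt{q^2N}\cdot\sqrt{q^3/N}\;\lambda^{j-i-1}\le\lambda^{j-i-2}. \tag{4}$$

The bound $g_i\le\lambda^{j-i-2}$ also holds for $i=j$, since $\beta\le1$.

Fix $1\le i<j$. The context $\Gamma_{i,\{z\}}$ determines $a_i$, the cells of layer $j$, and the view of $C_z$. By (W2) and (4),

$$f(\Gamma_{i,\{z\}},\tau_{t-1},w)=g_{i+1}(a_i\circ w)\,/\,\lambda^{j-i-3}$$

is a well-defined function with values in $[0,1]$. By the definition of the walk, $\bar f=g_i(a_i)/\lambda^{j-i-3}$. Since $\chi_{i+1}\le\chi_i$, we obtain

$$\mathbb E[\chi_{i+1}\,g_{i+1}(a_{i+1})]\le\mathbb E[\chi_i\,g_{i+1}(a_i\circ w_i)]\le\mathbb E[\chi_i\,g_i(a_i)]+\epsilon(i,t-1)\,\lambda^{j-i-3}.$$

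Sum these inequalities over $i=1,\dots,j-1$. The remaining term $\mathbb E[\chi_1g_1(a_1)]$ is at most $\lambda^{j-3}$, which is the term $i=0$ of the claimed sum. □

These lemmas yield the communication lower bound.

**Theorem 4.4.** *Assume (1). For every choice of $V_1,\dots,V_J$ and every $r$-round protocol as above,*

$$\Pr[\chi_J=1\text{ and the output equals the answer}]\le\tfrac12\Pr[\chi_J=1]+\lambda^{J/2}.$$

*Proof.* We show by induction on $t$ that $\epsilon(j,t)\le\lambda^{j-4t}$ for $0\le j\le J$. This is clear if $t=0$ or $j=0$. Otherwise, Lemmas 4.1 and 4.3 give

$$\epsilon(j,t)\le2q^4\Big(\frac1N+\sum_{i=0}^{j-1}\lambda^{i-4(t-1)}\,\lambda^{j-i-3}\Big)\le\frac{2q^4}N+\frac{2J}q\,\lambda^{j-4t}.$$

By (1), we have $2q^4/N\le\lambda^J/2$ and $2J/q\le1/2$. This completes the induction, and in particular $\epsilon(J,r)\le\lambda^{J/2}$.

Now take $F=\emptyset$, and let $f$ indicate that the output equals the parity of the label of $w$. Since $L$ is even, $\bar f=1/2$, and the theorem follows. □

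## 5 The Round Complexity of SetCover in Leader-Based MPC

We turn an input from Section 4 into a SetCover instance. The elements are the tuples $(z,s_1,\dots,s_J)$, where $z$ is a position and $s_j=(b_j,\ell_j)\in\mathbb F_q\times[L]$. We think of $s_j$ as a guess for the fragment of $w_j$ at $z$, and we put $b_0=0$. There are three kinds of sets.

- For $j\in[J]$ and $v\in V$, the set $S_{j,v}$ contains an element if two conditions hold: $v(z)=b_{j-1}$, and the cell $(v,\ell_1,\dots,\ell_{j-1})$ of layer $j$ displays at $z$ a non-blank fragment different from $s_j$.
- The set $S_{\mathrm{even}}$ contains the elements with $\ell_J$ even.
- For each position $z$, the set $T_z$ contains the elements with position $z$. These sets make every instance feasible.

There are $q(qL)^J\le\sqrt N$ elements and $J|V|+q+1\le N/2$ sets. We add copies of $T_0$ until there are $N$ nodes. For dominating set, we use the incidence graph with one of these copies replaced by a *hub* adjacent to all set nodes.

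The neighborhood of $S_{j,v}$ is determined by the displays of row $v$ in layer $j$. The neighborhood of an element with position $z$ is determined by the view of $C_z$. All other neighborhoods are independent of the input.

**Lemma 5.1.** *Suppose every cell on the true path has a full window. For both SetCover and dominating set, $\mathrm{OPT}\le J+2$ if the answer is even, and $\mathrm{OPT}\ge q/d$ if it is odd.*

*Proof.* Suppose the answer is even, and consider an element whose first wrong guess is $s_j$. Its earlier guesses are right, so $b_{j-1}=v_j(z)$ and $(v_j,\ell_1,\dots,\ell_{j-1})=a_j$. This cell displays the fragment of $w_j$, which differs from $s_j$. Hence the element lies in $S_{j,v_j}$. An element with no wrong guess lies in $S_{\mathrm{even}}$. These $J+1$ sets form a cover, and together with the hub they form a dominating set.

Suppose the answer is odd. For each $z$, let $e_z$ be the element with position $z$ and no wrong guess. Neither $S_{\mathrm{even}}$ nor any $S_{j,v_j}$ contains any $e_z$.

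If $v\ne v_j$, then $S_{j,v}$ contains $e_z$ only when $v(z)=v_j(z)$, which holds for fewer than $d$ positions. Every other set or node covers or dominates at most one $e_z$. So the $q$ elements $e_z$ require at least $q/d$ sets or nodes. □

We next simulate an algorithm with $r$ rounds, at most $\rho$ of which are partition rounds. Let $D\ge2$ be a power of two with $DW\le qN$. Fix all coins, including the nodes' strings for $\rho$ partition rounds.

The *group* of a node in the $k$-th partition round is given by the first $\log D$ bits of its $k$-th string. Its *signature* is the sequence of its $\rho$ groups. A *profile* is a sequence $(\gamma_1,\dots,\gamma_J)$ of signatures. It is *separated* if, for each $k$, the $k$-th entries of $\gamma_1,\dots,\gamma_J$ are distinct. When $\rho=0$ there is a single profile, and it is separated.

**Lemma 5.2.** *Fix a separated profile, and let $V_j$ consist of the rows $v$ for which $S_{j,v}$ has signature $\gamma_j$. There is an $r$-round protocol, as in Section 4, whose blackboard determines the algorithm's output whenever the run respects the size limits.*

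*Proof.* Player $R_j$ simulates the hosts of the sets $S_{j,v}$, and $C_z$ simulates the hosts of the elements with position $z$. Player $R_1$ also simulates all remaining hosts. We maintain that the blackboard determines everything the leader has received. A gather round is then simulated directly.

For a partition round with $M$ helpers, note that every edge has exactly one set node as an endpoint. There are two cases.

**Case (1): $M<D$.** The helpers' edge lists have total length at most $DW/2$. Each player posts the edges in these lists that are incident to the set nodes it simulates. The helpers' messages can then be computed from the blackboard.

**Case (2): $M\ge D$.** All nodes assigned to one helper belong to the same group. Since the profile is separated, the private rows among them lie in at most one layer $j$. Player $R_j$ sees these rows and all public rows, so it knows the helper's edge list and can post its message. If the helper has no private rows, $R_1$ posts its message.

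Each player writes at most $DW/2\le qN/2$ bits per round, which can be padded to $qN$ bits. On runs that exceed a size limit, players truncate overlong messages and continue arbitrarily. □

The main result follows by summing Theorem 4.4 over profiles.

**Theorem 5.3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $N$ and all $\alpha,\kappa\ge1$. Suppose a leader-based algorithm with $W=\kappa N$ $\alpha$-approximates OPT on $N$-node instances of SetCover, or of minimum dominating set. If it uses $r\ge1$ rounds, at most $\rho\le r$ of which are partition rounds, then*

$$r\cdot\big(\log(\alpha\kappa\log N)+\rho\log(2r)\big)\ge c\log N.$$

*Proof.* Suppose the inequality fails. Then $r\le\log N$. Let $J=8r$, let $D$ be the least power of two with $D\ge100J^3$, and let $q$ be the least prime with

$$q\ge\max\{D^\rho,\ \kappa D,\ 4\alpha J\log N\}.$$

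By Bertrand's postulate, $\log q=O\big(\log(\alpha\kappa\log N)+\rho\log(2r)\big)$. So (1) holds if $c$ is small enough. We also have $DW\le qN$.

Run the algorithm on the random instance above, and guess that the answer is even exactly when the output is at most $\alpha(J+2)$. Let $\mathcal E$ be the event that the run respects the size limits and this guess is right. Since $d\le\log N$, we have $q/d>\alpha(J+2)$. Lemma 5.1 then gives

$$\Pr[\mathcal E]\ge\frac23-\frac Jq>0.65.$$

Call the signatures of $S_{1,v_1},\dots,S_{J,v_J}$ the *true profile*. For every input these signatures are independent and uniform. Hence the true profile fails to be separated with probability at most $\rho J^2/D\le0.01$.

Now fix the coins and a separated profile $\gamma$. With the sets $V_j$ of Lemma 5.2, the true profile equals $\gamma$ exactly when $\chi_J=1$. By Lemma 5.2 and Theorem 4.4,

$$\Pr[\mathcal E\text{ and the true profile is }\gamma]\le\tfrac12\Pr[\text{the true profile is }\gamma]+\lambda^{J/2}.$$

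There are at most $D^{\rho J}\le q^J$ profiles. Summing over the separated ones and averaging over the coins gives

$$\Pr[\mathcal E]\le0.01+\tfrac12+q^J\,q^{-5J/2}\le0.52,$$

which is a contradiction. □

**Corollary 5.4.** *The following hold for leader-based algorithms that $\alpha$-approximate SetCover or minimum dominating set.*

1. *If $\alpha$ and $\kappa$ are polylogarithmic in $N$, an algorithm with only gather rounds needs $\Omega(\log N/\log\log N)$ rounds. The same bound holds in the broadcast congested clique with polylogarithmic bandwidth.*
2. *If $\alpha$ and $\kappa$ are polylogarithmic in $N$, an algorithm with both kinds of round needs $\Omega(\sqrt{\log N/\log\log N})$ rounds.*
3. *For every constant $r$, an $r$-round algorithm with both kinds of round has $\alpha\kappa\ge N^{\Omega(1/r)}$.*

*Proof.* Apply Theorem 5.3 with $\rho=0$ for the first claim, and with $\rho=r$ for the others. If an algorithm in the broadcast congested clique only tells each node whether it is in the solution, one more round makes the size of the solution known. □

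### 5.1 A Matching Upper Bound

The first bound of Corollary 5.4 is attained by the sampling method of [6, 10, 14].

**Theorem 5.5.** *For $1\le r\le\log N$, there is an algorithm with $r$ gather rounds and $W=O(mn^{1/r}\log^4N)$ that finds, with high probability, a cover of size at most $(r+2)\,\mathrm{OPT}$. The leader may use exponential time.*

*Proof.* Run the following in parallel for each power of two $k<2m$. Start with $k$ sets drawn uniformly with replacement, using the public coins. With high probability, these cover every element that lies in more than $4(m/k)\ln N$ sets.

In round $i$, each uncovered element sends its list of sets with probability $p_i=n^{i/r-1}$. The leader computes a minimum cover of the elements received. If this cover has more than $k$ sets, the value $k$ is dropped. Otherwise its sets are added to the solution. Each host can tell from the leader's broadcast whether its element is now covered.

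Consider a family of at most $k$ sets that misses more than $5k\ln N/p_i$ of the uncovered elements. It covers the sample with probability at most $N^{-5k}$, and there are at most $N^k$ families. So with high probability, unless $k$ is dropped, at most $5k\ln N/p_i$ elements remain uncovered after round $i$.

It follows that, with high probability, every round has $O(kn^{1/r}\log N)$ senders. Each sends $O((m/k)\log^2N)$ bits. Summing over the values of $k$ gives the bound on $W$.

Since $p_r=1$, every value that is not dropped yields a cover. The value with $\mathrm{OPT}\le k<2\,\mathrm{OPT}$ is never dropped, and its cover has at most $k+r\,\mathrm{OPT}$ sets. The leader outputs the smallest cover found. □

Taking $r=\lceil\log N/\log\log N\rceil$ gives $W=O(N\log^5N)$ and an approximation ratio of at most $\log N$ for large $N$.

## 6 Conclusion and Future Work

With polylogarithmic approximation and near-linear communication, node-centric SetCover needs $\Omega(\log N/\log\log N)$ gather rounds, and this is tight. Adding random vertex partitions still leaves it exponentially harder than MIS and approximate matching.

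The question of Ji et al. [15] concerns unrestricted MPC algorithms, and we prove no lower bound for those. With unrestricted communication and polynomial total memory, pointer doubling solves our instances in $O(\log\log N)$ rounds. Our result shows that a $\operatorname{poly}(\log\log N)$-round algorithm, if one exists, must use more than gathering and random partitioning.

Two further questions remain. Can the lower bound with partition rounds be raised to $\Omega(\log N/\log\log N)$? Our proof loses only in the sum over profiles. Does it extend to partitions that the leader chooses adaptively?
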